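\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{booktabs,adjustbox}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{conjecture}{Conjecture}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\ket{\lvert}{\rangle}
\DeclarePairedDelimiter\bra{\langle}{\rvert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\sfQ}{\mathsf{Q}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\T}{\mathsf{T}}
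\newcommand{\eps}{\varepsilon}
\newcommand{\two}[2]{\begin{tabular}{c}#1\\#2\end{tabular}}

\title{Depth--Width Tradeoffs for Property Testing \\ by Parallelizing Purified Quantum Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum sample-to-query lifting replaces $T$ adaptive queries to a state-preparation oracle by $O(T^2)$ samples, all of which can be prepared at once.
We ask what lies between these two extremes, and show that $p$ parallel queries always reduce the number of rounds to $O(1+T/\sqrt{p})$.
The simulation adds no error, and the bound is optimal.
We then determine, up to constant factors, the full depth--width tradeoff for distinguishing any two quantum states and for mean estimation.
In a constant number of rounds, distinguishing $\rho$ from $\sigma$ takes $\Theta(1/\norm{\rho-\sigma}_1)$ queries, and estimating the mean of a bounded observable takes $\Theta(1/\eps)$ queries.
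Finally, we show that moment matching gives depth lower bounds, and obtain near-optimal tradeoffs for estimating the entropy, total variation distance, and support size of distributions.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $\calP$ be a promise problem about an unknown quantum state $\rho$.
Write $\sfS(\calP)$ for the number of samples of $\rho$ needed to solve it with probability $2/3$, and $\sfQ(\calP)$ for the number of queries needed when an oracle prepares a purification of $\rho$.
Quantum sample-to-query lifting \cite{WZ25,TWZ25} states that $\sfS(\calP)=O(\sfQ(\calP)^2)$.
Chen, Wang, and Zhang \cite{CWZ25} used this inequality to derive a long list of query lower bounds and sample upper bounds.

The inequality also says something about adaptivity.
Each sample costs one query, and these queries do not depend on each other.
Hence $T$ queries made one after another can be replaced by $O(T^2)$ queries made at the same time.
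What can be done if only $p \ll T^2$ queries can be made at the same time?

\begin{definition}[Parallel purified access]\label{def:model}
An oracle for a state $\rho$ on $\mathsf{A}$ is a unitary $U$ on $\mathsf{AB}$ such that $U\ket{0}$ is a purification of $\rho$ \textup{\cite{GL20}}.
An algorithm has \emph{width} $p$ and \emph{depth} $D$ if it consists of $D$ rounds of queries, separated by arbitrary operations that do not depend on $U$.
A round makes at most $p$ calls to $U$, $U^\dag$, or their controlled versions, on disjoint registers.
We write $\sfD_p(\calP)$ for the least depth at which width $p$ suffices to solve $\calP$.
\end{definition}

An algorithm must succeed for every oracle.
Its gates may depend on the size of $\mathsf{B}$, but its width and depth may not.
Thus $\sfD_1=\sfQ$, and
\begin{equation}\label{eq:trivial}
\sfQ(\calP)/p \;\le\; \sfD_p(\calP) \;\le\; \min\bigl\{\sfQ(\calP),\, \lceil \sfS(\calP)/p\rceil\bigr\}.
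\end{equation}
Combined with lifting, \eqref{eq:trivial} promises no gain until $p$ exceeds $\sfQ(\calP)$.
For ordinary oracles, a large width can indeed be useless, as it is for following a hash chain \cite{CFHL21}.
Our first result is that this never happens with a state-preparation oracle.

\begin{theorem}[Parallelization]\label{thm:main}
For every promise problem $\calP$ about quantum states and every $p\ge1$,
\[
\sfD_p(\calP)=O\left(1+\frac{\sfQ(\calP)}{\sqrt{p}}\right).
\]
\end{theorem}

The $\sqrt p$-fold speedup of parallel Grover search \cite{Zal99} is therefore available for every algorithm in this model.
The constant is absolute and the simulation is exact.
The theorem thus also covers estimation problems and every error probability, including zero.
Only the queries are parallelized, so the saving matters when the preparation circuit is much deeper than the other gates.
Theorem~\ref{thm:envelope} shows that Theorem~\ref{thm:main} and \eqref{eq:trivial} together give, up to a logarithm, the best upper bound that can be stated in terms of $\sfQ$, $\sfS$, and $p$.

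Some problems parallelize better than this.
For the problem $\textsc{Dis}_{\rho,\sigma}$ of distinguishing two given states, we determine by how much.
Define
\[
\Delta_D(\rho,\sigma)=\max\bigl\{\tr(X(\sigma-\rho)) \;:\; X=X^\dag,\ \norm{X}\le D,\ \tr((\rho+\sigma)X^2)\le1\bigr\}.
\]

\begin{theorem}[Hypothesis testing at every width]\label{thm:two}
For all states $\rho\ne\sigma$ and every $p\ge1$,
\[
\sfD_p(\textup{\textsc{Dis}}_{\rho,\sigma})=\Theta\bigl(\min\{D\in\mathbb{N} : pD\,\Delta_D(\rho,\sigma)\ge1\}\bigr),
\]
with absolute constants.
\end{theorem}

\begin{corollary}\label{cor:trace}
At every sufficiently large constant depth, the number of queries needed to distinguish $\rho$ from $\sigma$ is $\Theta(1/\norm{\rho-\sigma}_1)$.
\end{corollary}
\begin{proof}
We have $\Delta_D\le D\norm{\rho-\sigma}_1$.
The choice $X=\operatorname{sgn}(\sigma-\rho)/\sqrt2$ gives $\Delta_1\ge\norm{\rho-\sigma}_1/\sqrt2$.
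\end{proof}

Two distributions at Hellinger distance $d_{\mathrm H}$ are distinguished by $\Theta(1/d_{\mathrm H}^2)$ samples, or by $\Theta(1/d_{\mathrm H})$ adaptive queries \cite{Bel19}.
Corollary~\ref{cor:trace} places a third complexity between these two: with a constant number of rounds, the cost is the inverse of the total variation distance.

The corollary also refutes a tempting parallel version of lifting, namely $pD^2=\Omega(\sfS(\calP))$.
A fair coin and a coin of bias $\eps$ have $\sfS=\Theta(1/\eps^2)$, but can be distinguished with $pD^2=O(1/\eps)$.
We prove a substitute in Theorem~\ref{thm:growth}.
The acceptance probability of a parallel algorithm, as a function of the input distribution, obeys a growth bound that testers with $O(pD^2)$ samples also obey.
This bound is enough for lower bounds by moment matching.

\subsection{Spotlight}

Table~\ref{tab:results} collects our bounds.\footnote{$\widetilde O$, $\widetilde\Omega$, and $\widetilde\Theta$ hide factors polylogarithmic in the problem parameters.}
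Except for the entry from \cite{OWY25}, the column ``Previous'' lists known sequential and sample bounds and their consequences under \eqref{eq:trivial}.
Besides the two theorems above, the main entries are the following.
\begin{enumerate}
\item The mean of a bounded observable can be estimated to within $\eps$ by $O(1/\eps)$ queries in $O(1)$ rounds (Theorem~\ref{thm:mean-ub}).
The parallel amplitude estimation of Oshio, Wada, and Yamamoto \cite{OWY25} reaches logarithmic depth with a near-optimal number of queries.
We remove the logarithms from both resources.
\item Estimating the Shannon entropy, total variation distance, or support size of distributions on $d$ points needs $pD^2=\widetilde\Omega(d)$ (Theorem~\ref{thm:classical-lb}).
This is near-optimal at every width.
The case $p=1$ is due to \cite{BKT20}.
\item The von Neumann entropy, trace distance, and fidelity of rank-$r$ states can be estimated in depth $\widetilde O(1+r/\sqrt p)$ (Theorem~\ref{thm:list-ub}).
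At $p=r$, this lowers the depth from $\widetilde O(r)$ to $\widetilde O(\sqrt r)$.
We do not prove a matching lower bound for these three problems.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Query depth at width $p$. In the last four rows, the error is a small constant.}\label{tab:results}
\adjustbox{max width=\textwidth}{
\begin{tabular}{cccc}
\toprule
Problem & Previous & This Paper & Optimal?\\ \midrule
Any Problem & \two{$O(\min\{\sfQ,1+\sfQ^2/p\})$}{\cite{TWZ25}} & \two{$O(1+\sfQ/\sqrt p)$}{Theorem~\ref{thm:main}} & In the worst case\\ \midrule
Hypothesis Testing & \two{$\Theta(1/d_{\mathrm H})$ for $p=1$}{\cite{Bel19}} & \two{$\Theta(\min\{D:pD\Delta_D\ge1\})$}{Theorem~\ref{thm:two}} & For every pair\\ \midrule
\two{Mean Estimation}{(Bounded Observable)} & \two{$\widetilde O(1+\frac1{\eps p})$}{\cite{OWY25}} & \two{$\Theta(1+\frac1{\eps p})$}{Theorems~\ref{thm:mean-lb}, \ref{thm:mean-ub}} & Yes\\ \midrule
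\two{Mean Estimation}{(Bounded Second Moment)} & \two{$O(\min\{\frac1\eps,1+\frac1{\eps^2p}\})$}{\cite{KO23}} & \two{$\Theta(1+\frac1{\eps\sqrt p})$}{Theorems~\ref{thm:mean-lb}, \ref{thm:mean-ub}} & Yes\\ \midrule
\two{Shannon Entropy, Support Size,}{Total Variation Distance} & \two{$\widetilde\Omega(\sqrt d/p)$}{\cite{BKT20,CWZ25}} & \two{$\widetilde\Theta(1+\sqrt{d/p})$}{Theorems~\ref{thm:classical-lb}, \ref{thm:list-ub}} & Up to logarithms\\ \midrule
\two{$\alpha$-R\'enyi Entropy}{($0<\alpha<1$)} & \two{$\Omega(d^{\frac1{2\alpha}-o(1)}/p)$}{\cite{CWZ25}} & \two{$\widetilde\Theta(1+\sqrt{d^{1/\alpha}/p})$}{Theorems~\ref{thm:classical-lb}, \ref{thm:list-ub}} & Up to logarithms\\ \midrule
\two{Von Neumann Entropy,}{Trace Distance, Fidelity} & \two{$\widetilde O(\min\{r,1+r^2/p\})$}{see \cite{CWZ25}} & \two{$\widetilde O(1+r/\sqrt p)$}{Theorem~\ref{thm:list-ub}} & Open\\ \midrule
Implementing $e^{-i\rho t}$ & \two{$O(\min\{t,1+t^2/p\})$}{\cite{LC19,LMR14}} & \two{$O(1+t/\sqrt p)$}{Theorem~\ref{thm:dme}} & Open\\
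\bottomrule
\end{tabular}}
\end{table}

\paragraph{Earlier work and borrowed ideas.}
Parallel queries to a string are studied in \cite{Zal99,JMdW17,CFHL21}.
Our algorithms keep quantum memory between rounds, unlike the low-depth and hybrid algorithms of \cite{GKL+22,AGK26}.
For polynomial functions of a state, \cite{MRC+24} reduces depth by factoring the polynomial, with a sampling overhead that is in general exponential in the number of factors.

The proof of Theorem~\ref{thm:main} combines two known ideas.
Copies of a pure state approximately implement the reflection about it \cite{HL11,LMR14,JLS18}, which is the idea behind lifting.
A segment of a circuit that succeeds with amplitude $1/2$ can be made deterministic by oblivious amplitude amplification \cite{BCC+14}.
We arrange the first construction so that it is exact whenever the copies come back undamaged, and this event can be checked with parallel queries.
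Our mean estimator applies the unitary of Kothari and O'Donnell \cite{KO23} to entangled probes, as in quantum metrology \cite{GLM06} and in \cite{OWY25}.
Our growth bound uses a version of the compressed oracle \cite{Zha19,CFHL21} with complex weights.

\subsection{Organization of this paper}

Section~\ref{sec:par} proves Theorem~\ref{thm:main}.
Sections~\ref{sec:lower} and~\ref{sec:upper} contain the lower and upper bounds for individual problems, including the two halves of Theorem~\ref{thm:two}.
Section~\ref{sec:discussion} states some open questions.

\section{The Parallelizer}\label{sec:par}

For a unit vector $\ket\chi$, let $R_\chi=I-2\proj\chi$.

\begin{lemma}\label{lem:gadget}
For every $m\ge1$, there are a unitary $\Gamma$ and an ancilla state $\ket u$, both independent of $\chi$, such that
\[
\bigl(\bra u\bra\chi^{\otimes m}\bigr)\,\Gamma\,\bigl(\ket u\ket\chi^{\otimes m}\bigr)=\frac{m}{m+2}\,R_\chi
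\]
as operators on a target register.
\end{lemma}
\begin{proof}
Number the target $0$ and the copies $1,\dots,m$.
The ancilla has basis $\ket0,\dots,\ket{m+1}$.
Let $\ket u$ be the uniform superposition of the first $m+1$ basis states, and let $\ket{u'}$ be that of all $m+2$.
For $1\le j\le m$, let $S_j$ swap registers $0$ and $j$, and put $S_0=S_{m+1}=I$.
Define
\[
S=\sum_{j=0}^{m+1}\proj j\otimes S_j,\qquad \Gamma=S\,(I-2\proj{u'})\,S,\qquad J=\sum_{j=0}^mS_j .
\]
Then $\bra u\Gamma\ket u=I-\frac{2J^2}{(m+1)(m+2)}$.

The operator $J$ multiplies $\ket\chi^{\otimes(m+1)}$ by $m+1$.
If $\ket\phi$ is a unit vector orthogonal to $\ket\chi$, then $J\ket\phi\ket\chi^{\otimes m}$ is a sum of $m+1$ orthonormal vectors, each orthogonal to $\ket\chi^{\otimes(m+1)}$.
Hence
\[
\bra\chi^{\otimes m}J^2\ket\chi^{\otimes m}=(m+1)(I+m\proj\chi).
\]
The operator in the statement is therefore $I-\frac2{m+2}(I+m\proj\chi)=\frac m{m+2}R_\chi$.
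\end{proof}

\begin{theorem}[Parallelizer]\label{thm:parallelizer}
Let $V$ be a unitary with $V\ket0=\ket\chi$, and let $k\ge1$.
Every unitary circuit with $T$ uses of $R_\chi$ can be implemented exactly by queries to $V$ and $V^\dag$ with width $3k^2$ and depth $4\lceil T/k\rceil+2$.
\end{theorem}
\begin{proof}
Put $m=3k$.
In one round, prepare the program state
\[
\ket\pi=\bigl(\ket u\ket\chi^{\otimes m}\bigr)^{\otimes k}\otimes\ket0 ,
\]
whose last factor is a single qubit.
Cut the circuit into $\lceil T/k\rceil$ segments with at most $k$ reflections each.

Let $C$ be a segment.
Replace each of its reflections by $\Gamma$, using a different factor $\ket u\ket\chi^{\otimes m}$ each time.
The resulting unitary $\widetilde C$ makes no queries.
By Lemma~\ref{lem:gadget}, $\bra\pi\widetilde C\ket\pi=aC$ for a known number
\[
a\ge\Bigl(\frac m{m+2}\Bigr)^k\ge e^{-2/3}>\frac12 .
\]
Include in $\widetilde C$ a rotation of the last qubit that lowers $a$ to exactly $1/2$.
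Expanding $R_\pi=I-2\proj\pi$ gives
\[
-\bra\pi\,\widetilde C R_\pi\widetilde C^\dag R_\pi\widetilde C\,\ket\pi=3aC-4a^3CC^\dag C=C .
\]
Since $C$ is unitary, $-\widetilde CR_\pi\widetilde C^\dag R_\pi\widetilde C$ maps $\ket\phi\ket\pi$ to $(C\ket\phi)\ket\pi$ for every $\ket\phi$.
In particular, the program state is ready for the next segment.

Each $R_\pi$ takes one round of $mk=3k^2$ calls to $V^\dag$ and one round of $3k^2$ calls to $V$.
So a segment takes four rounds.
A final round erases the program state.
\end{proof}

The other gates of the original circuit are run three times.
Each reflection is replaced by three uses of $\Gamma$, which acts on $O(k)$ registers.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $U\ket0=\ket\psi$.
Add a flag qubit to $\mathsf B$, and put
\begin{equation}\label{eq:chi}
\ket{\chi(\psi)}=\frac{\ket0\ket0-\ket1\ket\psi}{\sqrt2}.
\end{equation}
The reflection $R_{\chi(\psi)}$ maps $\ket0\ket0$ to $\ket1\ket\psi$.
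It is therefore an oracle for $\rho$, a standard observation (see \cite{TWZ25}).
Run an optimal sequential algorithm with this oracle.
The oracle is its own inverse, and its controlled version is the reflection about $\ket1\ket{\chi(\psi)}$.
So we may regard every query as that reflection.
One controlled call to $U$ prepares $\ket1\ket{\chi(\psi)}$.
For $p\ge3$, apply Theorem~\ref{thm:parallelizer} with $k=\lfloor\sqrt{p/3}\rfloor$.
For $p<3$, keep the sequential algorithm.
\end{proof}

This proof applies to any task whose correct output depends on the oracle only through $\rho$.
It also covers tasks about two states $\rho$ and $\sigma$.
Their oracles combine into an oracle for $\rho\otimes\sigma$, and any oracle for $\rho\otimes\sigma$ is an oracle for each factor.

\section{List of Query Depth Lower Bounds}\label{sec:lower}

\subsection{A growth bound for parallel algorithms}

We begin with ordinary queries to a string $x\in\Sigma^M$, where $\Sigma=\mathbb Z_\ell$.
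A query multiplies $\ket{j,c}$ by $e^{2\pi i c x_j/\ell}$.
If an algorithm accepts $x$ with probability $f(x)$, define the polynomial
\[
G(q)=\sum_{x\in\Sigma^M}f(x)\prod_{j=1}^Mq_{x_j},\qquad q\in\mathbb C^\Sigma .
\]
For a probability vector $q$, this is the acceptance probability on a string with independent entries drawn from $q$.

\begin{theorem}[Growth bound]\label{thm:growth}
Suppose the algorithm has width $p$ and depth $D$.
For every probability vector $q$ and every $z\in\mathbb C^\Sigma$ with $\sum_az_a=0$ and $\norm z_1\le1$,
\[
\abs{G(q+z)}\le\exp\bigl(330\,pD^2\norm z_1\bigr).
\]
\end{theorem}

For comparison, a tester that reads $n$ samples satisfies $\abs{G(q+z)}\le(1+\norm z_1)^n$.

\begin{proof}
Write $f(x)=\bra{\phi_x}\Pi\ket{\phi_x}$, where $\ket{\phi_x}$ is the final state and $\Pi$ is a projector.
Put $\nu=\norm z_1$, and choose square roots $s_a=\sqrt{z_a}$.
Then $\norm s_2^2=\nu$ and $s^\T s=0$, where $\T$ denotes transposition without conjugation.
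A \emph{cell} is a register with basis $\{*\}\cup\Sigma$.
Let $w=\ket*+\sum_as_a\ket a$.

\emph{Step 1: a bilinear formula.}
For $y\in\Sigma^M$ and $u\in(\{*\}\cup\Sigma)^M$, let $x(u,y)$ be the string obtained from $u$ by replacing each entry $u_j=*$ with $y_j$.
Expanding the factors $q_{x_j}+z_{x_j}$ gives
\[
G(q+z)=\E_{y\sim q^{\otimes M}}\sum_u f(x(u,y))\prod_jw_{u_j}^2
=\E_{y\sim q^{\otimes M}}\bigl[\Psi_y^\T(I\otimes\Pi)\Phi_y\bigr],
\]
where
\[
\Phi_y=\sum_u\Bigl(\prod_jw_{u_j}\Bigr)\ket u\ket{\phi_{x(u,y)}},
\]
and $\Psi_y$ is the same sum with each $\ket{\phi_x}$ replaced by its complex conjugate.

Fix $y$.
The vector $\Phi_y$ is obtained by starting $M$ cells in $w^{\otimes M}$ and running the algorithm with its queries controlled by the cells.
For a fixed basis state of the query registers, a round acts on at most $p$ cells, and on each of them by a diagonal unitary.
The vector $\Psi_y$ is obtained in the same way from the conjugate algorithm.

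\emph{Step 2: a change of coordinates.}
In block form with respect to $\{*\}$ and $\Sigma$, let
\[
H=\begin{pmatrix}1&-s^\T\\ s&I-\frac12ss^\T\end{pmatrix}.
\]
Since $s^\T s=0$, we have $H^\T H=HH^\T=I$.
Also $H\ket*=w$.
Applying $H^\T$ to every cell of $\Phi_y$ and $\Psi_y$ leaves $\Psi_y^\T(I\otimes\Pi)\Phi_y$ unchanged.
It thus suffices to prove
\begin{equation}\label{eq:normbound}
\norm{(H^\T)^{\otimes M}\Phi_y}\le\exp(165\,pD^2\nu),
\end{equation}
because the same argument applies to $\Psi_y$.

In the new coordinates, every cell starts in $\ket*$.
A queried cell undergoes $H^\T ZH$ for some diagonal unitary $Z$.
Multiplying out the blocks and using $\nu\le1$ shows that the diagonal blocks of $H^\T ZH$ have norm at most $1+3\nu$, and the off-diagonal blocks have norm at most $3\sqrt\nu$.

\emph{Step 3: decreasing weights.}
For $0\le t\le D$, let $N_t=\diag(1,e^{1-t/D}I)$.
After round $t$, we track the norm of the state with $N_t$ applied to every cell.
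This weighted norm is $1$ at $t=0$, and it is the ordinary norm at $t=D$.
Operations between rounds do not touch the cells, so they preserve it.

Consider round $t+1$.
It is block diagonal in the basis of the query registers, and each block is a tensor product over the cells.
An unqueried cell contributes a factor $\norm{N_{t+1}N_t^{-1}}=1$.
For a queried cell, put $b=9\sqrt\nu$ and $\gamma=1/(2D)$, so that $e^{-1/D}\le1-\gamma$.
Bounding each block by its norm gives
\[
\norm{N_{t+1}H^\T ZHN_t^{-1}}
\le(1+3\nu)\norm*{\begin{pmatrix}1&b\\b&1-\gamma\end{pmatrix}}
\le(1+3\nu)\Bigl(1+\frac{b^2}\gamma\Bigr)\le e^{165D\nu}.
\]
Each of the $D$ rounds therefore multiplies the weighted norm by at most $e^{165pD\nu}$.
This proves \eqref{eq:normbound}.
\end{proof}

The next lemma transfers the bound to purified access.

\begin{lemma}\label{lem:F}
Suppose $\calP$ is solved with width $p$ and depth $D$.
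Fix $\eta>0$ and an integer $\ell\ge2$.
There is a function $F$ from the states on $\mathsf A$ to $[0,1]$ that is at least $2/3$ on yes-instances, is at most $1/3$ on no-instances, and has the following properties.
\begin{enumerate}
\item[(a)] If $\psi$ and $\psi'$ purify $\tau$ and $\tau'$ with an environment of dimension at most $\ell\dim\mathsf A$, then $\abs{F(\tau)-F(\tau')}\le O(pD)\norm{\psi-\psi'}$.
\item[(b)] For any states $\tau_1,\dots,\tau_\ell$, there is a polynomial $G$ such that, for all $q$ and $z$ as in Theorem~\ref{thm:growth},
\[
0\le G(q)\le1,\qquad \abs[\Big]{F\Bigl(\sum_aq_a\tau_a\Bigr)-G(q)}\le\eta,\qquad \abs{G(q+z)}\le e^{O(pD^2)\norm z_1}.
\]
\item[(c)] For all states $\tau,\tau'$, we have $\abs{F(\tau)-F(\tau')}\le O(pD^2)\norm{\tau-\tau'}_1+4\eta$.
\end{enumerate}
All implied constants are absolute.
\end{lemma}
\begin{proof}
Take $\mathsf B=\mathbb C^{\dim\mathsf A}\otimes\mathbb C^M$ with $M\ge\ell$ large.
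Given a purification $\psi$ of $\tau$, apply a Haar-random unitary to its $\mathsf B$ part to get $\widetilde\psi$.
Run the algorithm with the oracle $R_{\chi(\widetilde\psi)}$ from \eqref{eq:chi}, and let $F(\tau)$ be the average acceptance probability.
Purifications of $\tau$ differ by a unitary on $\mathsf B$, so $F$ is well defined.
Replacing the at most $pD$ queries one at a time proves (a).

For (b), fix purifications $\ket{\tau_a}$, and associate with a string $x$ the vector
\[
\ket{\psi_x}=\frac1{\sqrt M}\sum_{j=1}^M\ket{\tau_{x_j}}\ket j .
\]
Two queries to $x$ prepare it, so four queries implement the corresponding oracle.
The procedure above thus becomes a string algorithm of width $p$ and depth $4D$.
It accepts $x$ with probability $F(\sum_a\hat q_a\tau_a)$, where $\hat q$ is the vector of letter frequencies in $x$.
Let $G$ be its polynomial.
The growth bound follows from Theorem~\ref{thm:growth}, averaged over the Haar-random unitary.
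If $x\sim q^{\otimes M}$, then
\[
\E\sum_a\bigl(\sqrt{\hat q_a}-\sqrt{q_a}\bigr)^2\le\sum_{a:\,q_a>0}\frac{\E(\hat q_a-q_a)^2}{q_a}\le\frac\ell M .
\]
Apply (a) to $\sum_a\sqrt{q_a}\ket{\tau_a}\ket a$ and its analogue for $\hat q$.
The approximation error is $O(pD\sqrt{\ell/M})$, which is at most $\eta$ for large $M$.

For (c), first take any two states $\tau$ and $\omega$.
By (b), $F((1-t)\tau+t\omega)$ is within $\eta$ of a polynomial $g(t)$ for $t\in[0,1]$, and $\abs{g}=O(1)$ on the complex disc $\abs t\le1/(2pD^2)$.
Schwarz's lemma gives $\abs{g(t)-g(0)}=O(pD^2\abs t)$ on that disc.
On the rest of $[0,1]$, this estimate holds because $0\le g\le1$.
Now write $\tau-\tau'=\delta(\omega'-\omega)$, where $\omega,\omega'$ are states and $\delta=\norm{\tau-\tau'}_1/2$.
Compare both $\tau$ and $\tau'$ with the state
$(\tau+\delta\omega)/(1+\delta)=(\tau'+\delta\omega')/(1+\delta)$.
\end{proof}

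We use Lemma~\ref{lem:F} with $\eta=1/1000$ throughout.

\subsection{Hypothesis testing}

\begin{problem}[Hypothesis testing]
Two distinct states $\rho$ and $\sigma$ are known.
Given an oracle for one of them, decide which.
\end{problem}

For distributions and $p=1$, the complexity was determined in \cite{Bel19}.
When one distribution is a point mass, the problem is a form of search, whose parallel complexity is due to \cite{Zal99}.
The next theorem treats all pairs of states and all widths.

\begin{theorem}\label{thm:two-lb}
If width $p$ and depth $D$ suffice to distinguish $\rho$ from $\sigma$, then $pD\,\Delta_D(\rho,\sigma)=\Omega(1)$.
\end{theorem}
\begin{proof}
Write $\Delta=\Delta_D(\rho,\sigma)$ and $K=\sqrt{\rho+\sigma}$.
Suppose that $pD\Delta\le c$ for a small constant $c$.
The functional $X\mapsto\tr(X(\sigma-\rho))$ on Hermitian matrices has norm $\Delta$ with respect to $\max\{\norm X/D,\norm{XK}_2\}$.
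Extend it along the embedding $X\mapsto(X,XK)$ by the Hahn--Banach theorem.
This gives a Hermitian matrix $Y$ and a matrix $Z$ with
\[
\sigma-\rho=Y+\tfrac12(KZ^\dag+ZK),\qquad D\norm Y_1+\norm Z_2\le\Delta .
\]
Put $A_\pm=(K\pm Z/2)/\sqrt2$.
Then
\[
A_+A_+^\dag=\sigma-\tfrac12Y+\tfrac18ZZ^\dag,\qquad A_-A_-^\dag=\rho+\tfrac12Y+\tfrac18ZZ^\dag .
\]
Since $\Delta^2\le\Delta/D$, these are within $\Delta/D$ of $\sigma$ and $\rho$ in trace norm.
Also $\norm{A_+-A_-}_2\le\Delta$.

Normalize $A_\pm$ and view them as bipartite vectors.
They are at distance $O(\Delta)$, and they purify states within $O(\Delta/D)$ of $\sigma$ and $\rho$ in trace norm.
Parts (a) and (c) of Lemma~\ref{lem:F} give
\[
\tfrac13\le\abs{F(\rho)-F(\sigma)}\le O(pD\Delta)+O(pD^2\cdot\Delta/D)+8\eta ,
\]
which is false for small $c$.
\end{proof}

Since $\Delta_D$ is nondecreasing in $D$, a constant multiple $D'$ of $D$ satisfies $pD'\Delta_{D'}\ge1$.
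This is the lower bound in Theorem~\ref{thm:two}.

\subsection{Mean estimation}

\begin{problem}[Mean estimation]\label{prob:mean}
Let $X$ be a known observable with $\norm X\le\beta$, where $1\le\beta\le\infty$.
Given an oracle for a state $\rho$ with $\tr(\rho X^2)\le1$, estimate $\tr(\rho X)$ to within $\eps\le1/10$.
\end{problem}

For a worst-case $X$, the sequential query complexity is $\Theta(1/\eps)$ \cite{BHMT02,KO23} and the sample complexity is $\Theta(1/\eps^2)$.
Neither depends on $\beta$, but the parallel complexity does.

\begin{theorem}\label{thm:mean-lb}
For some $X$, mean estimation at width $p$ needs depth
\begin{equation}\label{eq:mean}
\Omega\left(1+\frac1{\eps p}+\sqrt{\frac{\min\{\beta,1/\eps\}}{\eps p}}\right).
\end{equation}
\end{theorem}
\begin{proof}
Let $b=\min\{\beta,1/(3\eps)\}$ and $X=\diag(0,1,b)$.
The states $\diag(\frac12,\frac12,0)$ and $\diag(\frac12-3\eps,\frac12+3\eps,0)$ have means $3\eps$ apart and purifications $O(\eps)$ apart.
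By Lemma~\ref{lem:F}(a), $pD=\Omega(1/\eps)$.

Next let $\delta=3\eps/b$.
The states $\diag(1,0,0)$ and $\diag(1-\delta,0,\delta)$ have means $3\eps$ apart, and their second moments are at most $3\eps b\le1$.
By Lemma~\ref{lem:F}(c), $pD^2=\Omega(b/\eps)$.
\end{proof}

\subsection{Entropy, distance, and support size}

An oracle for a distribution $P$ is an oracle for the diagonal state $\diag(P)$.

\begin{problem}[Estimating classical properties]\label{prob:classical}
Given oracles for distributions on $d$ points, estimate one of the following to within $\eps$: the Shannon entropy; the $\alpha$-R\'enyi entropy $\frac1{1-\alpha}\ln\sum_jP_j^\alpha$; the total variation distance between two distributions; or the support size divided by $d$, given that all nonzero masses are at least $1/d$.
\end{problem}

For small constant $\eps$, the sequential lower bounds are $\widetilde\Omega(\sqrt d)$ \cite{BKT20,CWZ25}, and $d^{1/(2\alpha)-o(1)}$ for R\'enyi entropy with $\alpha<1$ \cite{CWZ25}.
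We extend them to every width.
The hard instances are the moment-matching priors of \cite{JVHW15,WY16,WY19}, which we rebuild in a simple form.

\begin{theorem}\label{thm:classical-lb}
For a sufficiently small constant $\eps$, estimating the Shannon entropy, total variation distance, or support size needs $pD^2=\Omega(d/\log^3d)$.
For each fixed $0<\alpha<1$ and a sufficiently small constant $\eps$, estimating the $\alpha$-R\'enyi entropy needs $pD^2=\Omega(d^{1/\alpha}/\log^3d)$.
\end{theorem}
\begin{proof}
Let $d$ be large, $L=\lceil2\log_2d\rceil$, and $\Lambda=L^3$.
Let $h(x)$ be one of $\ln x$, $1/x$, and $x^{\alpha-1}$, and put $\gamma=\abs{h(1)-h(2)}>0$.

\emph{Step 1: two priors.}
No polynomial $g$ of degree at most $L$ is within $\gamma/4$ of $h$ on $[1,\Lambda]$.
Otherwise $\abs g=O(\log L)$ there, and the Markov brothers' inequality would give
\[
\gamma/2\le\abs{g(1)-g(2)}=O(L^2\log L/\Lambda)=o(1).
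\]
By duality for best uniform approximation, there are random variables $\xi,\xi'$ on $[1,\Lambda]$ with equal first $L$ moments and $\abs{\E h(\xi)-\E h(\xi')}\ge\gamma/2$.
Given $\xi$, let $W$ equal $\xi$ with probability $1/\xi$, and $0$ otherwise.
Define $W'$ from $\xi'$ in the same way.
Then $\E W=\E W'=1$, the first $L$ moments of $W$ and $W'$ agree, and $\E[Wh(W)]=\E h(\xi)$, where $Wh(W)$ is read as $0$ when $W=0$.

For $0<\mu\le1$, draw independent copies $W_1,\dots,W_d$ of $W$ and set
\[
P_j=\frac{\mu W_j}{2d}\quad(1\le j\le d),\qquad P_0=1-\sum_{j=1}^dP_j .
\]
The second prior uses $W'$.
By Hoeffding's inequality, with probability $1-o(1)$ the averages of $W_j$ and of $W_jh(W_j)$ are within $d^{-1/3}$ of their expectations.
In that case $P$ is a distribution, and the following hold up to an additive $o(1)$.
\begin{itemize}
\item For $\mu=1$ and $h=\ln x$, the Shannon entropy is $\frac12\ln(4d)-\frac12\E h(\xi)$.
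\item For $\mu=1$ and $h=1/x$, the support size divided by $d$ is $\E h(\xi)$, and the $\ell_1$ distance from $(\frac12,\frac1{2d},\dots,\frac1{2d})$ is $1-\E h(\xi)$.
\item For $\mu=d^{1-1/\alpha}$ and $h=x^{\alpha-1}$, we have $\sum_jP_j^\alpha=1+2^{-\alpha}\E h(\xi)$, which lies in $[1,2]$.
\end{itemize}
For $\mu=1$, all nonzero masses are at least $1/(2d)$, so these are valid instances with parameter $2d$.
In each case the quantity to be estimated differs by a constant between the priors.
An estimator with small constant error therefore distinguishes them.

Apply Lemma~\ref{lem:F}(b) to the $d+1$ basis states.
Let $\overline G$ equal $G$ on probability vectors and $0$ elsewhere.
The expectations of $\overline G(P)$ under the two priors differ by at least $1/3-2\eta-o(1)$.

\emph{Step 2: changing one coordinate.}
Replace $W_j$ by $W_j'$ for one $j$ at a time.
Condition on the other variables.
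Their sum exceeds $3d/2$ with probability at most $e^{-d/(2\Lambda^2)}$.
Otherwise $P$ is a probability vector for every $W_j\in[0,\Lambda]$, and $\overline G(P)$ is a polynomial $g(t)$ in $t=P_j$.

Suppose that $pD^2\le cd/(\mu\Lambda)$ for a small constant $c$.
The growth bound then gives $\abs{g(t)}\le e$ on the complex disc $\abs t\le\mu\Lambda/d$.
The variable $P_j$ stays within half this radius, where Cauchy's estimates show that $g$ is within $e2^{-L}$ of its Taylor polynomial of degree $L$.
That polynomial has the same expectation under $W_j$ and $W_j'$.
The $d$ replacements thus change $\E\,\overline G(P)$ by at most
\[
d\bigl(2e\,2^{-L}+e^{-d/(2\Lambda^2)}\bigr)=o(1),
\]
a contradiction.
Hence $pD^2=\Omega(d/(\mu\Lambda))$.
\end{proof}

\subsection{Optimality of the parallelizer}

Theorem~\ref{thm:mean-lb} with $\beta=\infty$ already shows that Theorem~\ref{thm:main} is tight.
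In that example $\sfS=\Theta(\sfQ^2)$.
One might hope for a better interpolation when $\sfS$ is much smaller than $\sfQ^2$.
The next theorem shows that the smaller of $\sfQ/\sqrt p$ and $\sfS/p$ is all that can be guaranteed, up to a logarithm.

\begin{theorem}\label{thm:envelope}
For all integers $2\le T\le n\le T^2$, there is a problem $\calP$ with $\sfQ(\calP)=O(T)$ and $\sfS(\calP)=O(n\log n)$ such that, for every $p$,
\[
\sfD_p(\calP)=\Omega\bigl(\min\{T/\sqrt p,\;n/p\}\bigr).
\]
\end{theorem}
\begin{proof}
Deciding whether a function $f\colon[2n-2]\to[n]$ is onto needs $\Omega(n)$ quantum queries \cite{BM12}.
Let $P_f$ be the distribution of $f$ at a uniformly random point.
An instance of $\calP$ is the distribution that follows $P_f$ with probability $1-1/T^2$, and otherwise outputs one of two new symbols that tells whether $f$ is onto.
The task is to decide whether $f$ is onto.
Amplitude amplification finds the new symbol with $O(T)$ queries, and $O(n\log n)$ samples reveal the range of $f$.

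Suppose $\calP$ is solved with $pD^2\le cT^2$ for a small constant $c$.
By Lemma~\ref{lem:F}(c), with $\ell=2n$, deleting the new symbol changes $F$ by at most $1/10$.
So $F(\diag(P_f))$ is at least $17/30$ if $f$ is onto, and at most $13/30$ otherwise.
By the construction of $F$, this is the acceptance probability of an algorithm with $O(pD)$ queries to $f$, since one query prepares a purification of $\diag(P_f)$.
Hence $pD=\Omega(n)$.
\end{proof}

\section{List of Query Depth Upper Bounds}\label{sec:upper}

\subsection{Mean estimation}

We use the following form of \cite[Theorem 1.1]{KO23}.
For a known observable $X$ and an integer $n$, $O(n)$ sequential queries estimate $\tr(\rho X)$ to within $\sqrt{\tr(\rho X^2)}/n$ with probability $0.99$.
By Theorem~\ref{thm:main}, width $p$ and depth $O(D)$ then give error $\sqrt{\tr(\rho X^2)}/(D\sqrt p)$.
The next lemma gains a second factor of $\sqrt p$ when $\norm X\le D$.
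It uses this first estimate to prepare $p$ near-eigenvectors of a unitary, whose phases then add up.

\begin{lemma}\label{lem:mean}
Let $D\ge1$ be an integer, and suppose that $\norm X\le D$ and $\tr(\rho X^2)\le1$.
With width $p$ and depth $O(D)$, one can estimate $\mu=\tr(\rho X)$ to within $O(1/(pD))$ with probability $0.9$.
\end{lemma}
\begin{proof}
Let $\ket\psi=U\ket0$, and let $\kappa>0$ be a small constant.

\emph{Step 1: rough estimates.}
By the preceding paragraph, depth $O(D/\kappa)$ gives $\hat\mu\in[-1,1]$ such that $\delta=\mu-\hat\mu$ satisfies $\abs\delta\le\kappa/(D\sqrt p)$.
Put
\[
Y=X-\hat\mu I,\qquad \ket v=(I+iY)\ket\psi,\qquad s=\norm v^2=1+\tr(\rho Y^2).
\]
Then $\norm Y\le2D$, $1\le s\le5$, and $\tr(\rho Y^4)\le16D^2$.
Applying the same estimator to $Y^2$, again in depth $O(D/\kappa)$, gives $\hat s\in[1,5]$ with $\abs{\hat s-s}\le\kappa/\sqrt p$.
Both estimates succeed with probability at least $0.98$, and we assume that they do.

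\emph{Step 2: preparing $p$ copies of $\ket{\hat v}=\ket v/\sqrt s$.}
Choose an odd integer $k=O(D)$ with $a=\sin(\pi/(2k))\le1/(3D)$.
The operator $(a/\sqrt{\hat s})(I+iY)$ is a known contraction, so it is a block of a known unitary.
Applying that unitary to $\ket\psi$ produces $\ket{\hat v}$, marked by a flag, with amplitude
\[
a\sqrt{s/\hat s}=\sin\theta,\qquad \theta=\frac\pi{2k}\bigl(1+O(\kappa/\sqrt p)\bigr).
\]
After $(k-1)/2$ steps of amplitude amplification \cite{BHMT02}, the amplitude is $\sin(k\theta)=1-O(\kappa^2/p)$.
Doing this on $p$ registers in parallel gives a state within $O(\kappa)$ of $\ket{\hat v}^{\otimes p}$.

\emph{Step 3: the phase of one copy.}
Consider the unitary
\[
W=(2\proj\psi-I)(I-iY)(I+iY)^{-1},
\]
which costs two queries.
Since $\bra\psi Y\ket\psi=\delta$,
\[
W\ket v=(2\proj\psi-I)(I-iY)\ket\psi=\ket v-2i\delta\ket\psi .
\]
Hence $\norm{W^tv-v}\le2\abs{t\delta}$ for every integer $t$.
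For $0\le t<D$, it follows that
$\bra vW^t\ket\psi=\langle v|\psi\rangle+O(D\abs\delta)=1+O(D\abs\delta)$.
Telescoping gives
\[
\bra vW^D\ket v=s-2i\delta\sum_{t=0}^{D-1}\bra vW^t\ket\psi=s-2iD\delta+O(D^2\delta^2).
\]
With $\varphi=2D\delta/s$, this means
\begin{equation}\label{eq:phase}
\bra{\hat v}W^D\ket{\hat v}=e^{-i\varphi}\bigl(1+O(\kappa^2/p)\bigr).
\end{equation}

\emph{Step 4: adding the phases.}
Prepare a control register in $p^{-1/2}\sum_{j=0}^{p-1}\ket j$.
Controlled on $j$, apply $W^D$ to the first $j$ copies of $\ket{\hat v}$.
This takes width $p$ and depth $2D$.
By \eqref{eq:phase}, the result has inner product $1+O(\kappa^2)$ with
\[
\Bigl(\frac1{\sqrt p}\sum_{j=0}^{p-1}e^{-ij\varphi}\ket j\Bigr)\otimes\ket{\hat v}^{\otimes p}.
\]
Including the error of Step 2, the actual state is within $O(\kappa)$ of this one.
For small $\kappa$, a Fourier measurement of the control register therefore gives $\hat\varphi$ with $\abs{\hat\varphi-\varphi}=O(1/p)$, with probability at least $0.95$.
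There is no ambiguity modulo $2\pi$, since $\abs\varphi\le2\kappa$.

Output $\hat\mu+\hat s\hat\varphi/(2D)$.
Its error is at most
\[
\frac{\hat s\,\abs{\hat\varphi-\varphi}}{2D}+\abs\delta\,\frac{\abs{\hat s-s}}s=O\Bigl(\frac1{pD}\Bigr). \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:mean-ub}
The lower bound \eqref{eq:mean} is attained, up to a constant factor, for every $X$.
In particular, if $\norm X\le1$, then $O(1/\eps)$ queries in $O(1)$ rounds suffice.
\end{theorem}
\begin{proof}
If $\beta\ge1/\eps$, the bound is $O(1+1/(\eps\sqrt p))$, which follows from \cite{KO23} and Theorem~\ref{thm:main}.
Otherwise, put
\[
D=\Bigl\lceil\frac1{\eps p}+\sqrt{\frac\beta{\eps p}}\Bigr\rceil .
\]
We obtain error $O(\eps)$ in depth $O(D)$, and rescaling $\eps$ then finishes the proof.

Write $X=X_0+X_+-X_-$, where $X_0$ keeps the eigenvalues in $[-D,D]$ and $X_\pm\ge0$ are the two tails.
Lemma~\ref{lem:mean} estimates $\tr(\rho X_0)$ to within $O(1/(pD))=O(\eps)$.

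For either tail, $\tr(\rho X_\pm)\le\tr(\rho X^2)/D\le1/D$.
The tails vanish unless $\beta>D$, so assume that $\beta>D$.
One query and a known rotation set a flag with probability
\[
\sin^2\theta=\tr(\rho X_\pm)/\beta\le1/D^2,\qquad 0\le\theta\le\pi/(2D).
\]
Let $k$ be the largest odd integer that is at most $\max\{1,D/2\}$.
Amplitude amplification gives a circuit with $k$ queries that sets the flag with probability $\sin^2(k\theta)$.
Use this circuit as the oracle in Lemma~\ref{lem:mean}, with the flag projector as the observable and $1$ as its norm bound.
This estimates $\sin^2(k\theta)$ to within $O(1/p)$ in $O(k)$ rounds of queries to $U$.

If $k>1$, then $k\theta\le\pi/4$ on the allowed range of $\theta$, and there
\[
\frac{\mathrm d\sin^2(k\theta)}{\mathrm d\sin^2\theta}=\frac{k\sin(2k\theta)}{\sin(2\theta)}\ge\frac{2k^2}\pi .
\]
If $k=1$, this derivative is $1$.
Clip the estimate to the allowed range and invert the map.
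This gives $\sin^2\theta$ to within $O(1/(pD^2))$, and hence $\tr(\rho X_\pm)$ to within $O(\beta/(pD^2))=O(\eps)$.
All three estimates succeed with probability at least $0.7$.
\end{proof}

\subsection{Hypothesis testing}

The following theorem completes the proof of Theorem~\ref{thm:two}.

\begin{theorem}\label{thm:two-ub}
If $pD\,\Delta_D(\rho,\sigma)\ge1$, then width $p$ and depth $O(D)$ suffice to distinguish $\rho$ from $\sigma$.
\end{theorem}
\begin{proof}
Let $X$ attain the maximum that defines $\Delta_D$.
It satisfies the hypotheses of Lemma~\ref{lem:mean} under both states, and its two means differ by at least $1/(pD)$.
Apply the lemma with a large constant multiple of $D$, so that the error is at most $1/(3pD)$.
Choose the state whose mean is closer to the estimate.
\end{proof}

\subsection{Entropy and closeness estimation}

At constant error, the following sequential query bounds are known; see \cite{CWZ25} for their history.
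Shannon entropy, support size, and total variation distance take $\widetilde O(\sqrt d)$ queries \cite{LW19,GL20,Mon15}.\footnote{The algorithms of \cite{LW19,Mon15} use their input only to draw samples and to estimate amplitudes, so they work with purified access.}
The $\alpha$-R\'enyi entropy with $0<\alpha<1$ takes $\widetilde O(d^{1/(2\alpha)})$ queries \cite{WZL24}.
For states of rank at most $r$, the von Neumann entropy \cite{WGL+24}, trace distance \cite{WZ24}, and fidelity \cite{UNWT25} take $\widetilde O(r)$ queries.

\begin{theorem}\label{thm:list-ub}
At width $p$ and constant error, the following depths suffice:
\begin{itemize}
\item $\widetilde O(1+\sqrt{d/p})$ for Shannon entropy, support size, and total variation distance;
\item $\widetilde O(1+\sqrt{d^{1/\alpha}/p})$ for $\alpha$-R\'enyi entropy with $0<\alpha<1$;
\item $\widetilde O(1+r/\sqrt p)$ for von Neumann entropy, trace distance, and fidelity.
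\end{itemize}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} to the algorithms above.
\end{proof}

The first two items match Theorem~\ref{thm:classical-lb}.
The algorithms in the third item apply a polynomial of high degree in the unknown states to a single register, so splitting independent repetitions among processors would not shorten them.

\subsection{Density matrix exponentiation}

\begin{problem}[Density matrix exponentiation]
Given an oracle for $\rho$ and a time $t\ge1$, implement $e^{-i\rho t}$ to within error $\eps$ in diamond norm.
\end{problem}

This can be done with $O(t+\log(1/\eps))$ sequential queries \cite{LC19}, or with $O(t^2/\eps)$ samples \cite{LMR14}.

\begin{theorem}\label{thm:dme}
At width $p$, density matrix exponentiation can be done in depth $O\bigl(1+(t+\log(1/\eps))/\sqrt p\bigr)$.
In particular, $O(t^2+\log^2(1/\eps))$ queries in $O(1)$ rounds suffice.
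\end{theorem}
\begin{proof}
The circuit of \cite{LC19} works for every oracle for $\rho$, including the reflection about \eqref{eq:chi}.
Theorem~\ref{thm:parallelizer} reproduces it exactly on every input state.
\end{proof}

\section{Discussion}\label{sec:discussion}

Sample-to-query lifting is the one-round end of a tradeoff that holds at every depth: $T$ adaptive queries can be replaced by $O(T^2/D)$ queries in $O(D)$ rounds, for all $1\le D\le T$.
Three questions remain open.

\begin{enumerate}
\item Is the parallelizer optimal for von Neumann entropy?

The sample and sequential query complexities are $\widetilde\Theta(r^2)$ and $\widetilde\Theta(r)$ \cite{Wan26}.
Together with Theorem~\ref{thm:classical-lb}, this gives only the depth lower bound $\widetilde\Omega(r/p+\sqrt{r/p})$.
Our growth bound concerns classical mixtures, and it does not capture the extra difficulty caused by an unknown eigenbasis.

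\begin{conjecture}
Estimating the von Neumann entropy of a rank-$r$ state to within a small constant needs $pD^2=\widetilde\Omega(r^2)$.
\end{conjecture}

\item Can the parallelizer start from an algorithm that is already parallel?

If a problem is solved with width $p$ and depth $D$, then Theorem~\ref{thm:main} solves it in constant depth with width $O(p^2D^2)$.
For hypothesis testing, Theorem~\ref{thm:two} shows that width $O(pD^2)$ is enough.
We do not know for which other problems this holds.

\item What tradeoffs hold for block-encoded access and for reflection access?

Lifting applies to both models \cite{CWZ25}.
Our proof does not, because these oracles need not provide cheap copies of the state.
\end{enumerate}

\begin{thebibliography}{UNWT25}

\bibitem[AGK26]{AGK26} A.~Ambainis, A.~Gily\'en, and M.~Kokainis. Tight bounds for hybrid quantum-classical query algorithms. arXiv:2610.06803, 2026.

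\bibitem[BCC+14]{BCC+14} D.~W. Berry, A.~M. Childs, R.~Cleve, R.~Kothari, and R.~D. Somma. Exponential improvement in precision for simulating sparse Hamiltonians. In \emph{STOC}, 2014.

\bibitem[Bel19]{Bel19} A.~Belovs. Quantum algorithms for classical probability distributions. In \emph{ESA}, 2019.

\bibitem[BHMT02]{BHMT02} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemporary Mathematics} 305, 2002.

\bibitem[BKT20]{BKT20} M.~Bun, R.~Kothari, and J.~Thaler. The polynomial method strikes back: tight quantum query bounds via dual polynomials. \emph{Theory of Computing} 16, 2020.

\bibitem[BM12]{BM12} P.~Beame and W.~Machmouchi. The quantum query complexity of $\mathrm{AC}^0$. \emph{Quantum Information and Computation} 12, 2012.

\bibitem[CFHL21]{CFHL21} K.-M. Chung, S.~Fehr, Y.-H. Huang, and T.-N. Liao. On the compressed-oracle technique, and post-quantum security of proofs of sequential work. In \emph{EUROCRYPT}, 2021.

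\bibitem[CWZ25]{CWZ25} K.~Chen, Q.~Wang, and Z.~Zhang. A list of complexity bounds for property testing by quantum sample-to-query lifting. arXiv:2512.01971, 2025.

\bibitem[GKL+22]{GKL+22} T.~Giurgica-Tiron, I.~Kerenidis, F.~Labib, A.~Prakash, and W.~Zeng. Low depth algorithms for quantum amplitude estimation. \emph{Quantum} 6:745, 2022.

\bibitem[GL20]{GL20} A.~Gily\'en and T.~Li. Distributional property testing in a quantum world. In \emph{ITCS}, 2020.

\bibitem[GLM06]{GLM06} V.~Giovannetti, S.~Lloyd, and L.~Maccone. Quantum metrology. \emph{Physical Review Letters} 96, 2006.

\bibitem[HL11]{HL11} A.~W. Harrow and D.~W. Leung. A communication-efficient nonlocal measurement with application to communication complexity and bipartite gate capacities. \emph{IEEE Transactions on Information Theory} 57, 2011.

\bibitem[JLS18]{JLS18} Z.~Ji, Y.-K. Liu, and F.~Song. Pseudorandom quantum states. In \emph{CRYPTO}, 2018.

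\bibitem[JMdW17]{JMdW17} S.~Jeffery, F.~Magniez, and R.~de~Wolf. Optimal parallel quantum query algorithms. \emph{Algorithmica} 79, 2017.

\bibitem[JVHW15]{JVHW15} J.~Jiao, K.~Venkat, Y.~Han, and T.~Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Transactions on Information Theory} 61, 2015.

\bibitem[KO23]{KO23} R.~Kothari and R.~O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. In \emph{SODA}, 2023.

\bibitem[LC19]{LC19} G.~H. Low and I.~L. Chuang. Hamiltonian simulation by qubitization. \emph{Quantum} 3:163, 2019.

\bibitem[LMR14]{LMR14} S.~Lloyd, M.~Mohseni, and P.~Rebentrost. Quantum principal component analysis. \emph{Nature Physics} 10, 2014.

\bibitem[LW19]{LW19} T.~Li and X.~Wu. Quantum query complexity of entropy estimation. \emph{IEEE Transactions on Information Theory} 65, 2019.

\bibitem[Mon15]{Mon15} A.~Montanaro. Quantum speedup of Monte Carlo methods. \emph{Proceedings of the Royal Society A} 471, 2015.

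\bibitem[MRC+24]{MRC+24} J.~M. Martyn, Z.~M. Rossi, K.~Z. Cheng, Y.~Liu, and I.~L. Chuang. Parallel quantum signal processing via polynomial factorization. arXiv:2409.19043, 2024.

\bibitem[OWY25]{OWY25} K.~Oshio, K.~Wada, and N.~Yamamoto. Near-Heisenberg-limited parallel amplitude estimation with logarithmic depth circuit. arXiv:2508.06121, 2025.

\bibitem[TWZ25]{TWZ25} E.~Tang, J.~Wright, and M.~Zhandry. Conjugate queries can help. arXiv:2510.07622, 2025.

\bibitem[UNWT25]{UNWT25} T.~Utsumi, Y.~Nakata, Q.~Wang, and R.~Takagi. Quantum algorithms for Uhlmann transformation. arXiv preprint, 2025.

\bibitem[Wan26]{Wan26} Q.~Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600, 2026.

\bibitem[WGL+24]{WGL+24} Q.~Wang, J.~Guan, J.~Liu, Z.~Zhang, and M.~Ying. New quantum algorithms for computing quantum entropies and distances. \emph{IEEE Transactions on Information Theory} 70, 2024.

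\bibitem[WY16]{WY16} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory} 62, 2016.

\bibitem[WY19]{WY19} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47, 2019.

\bibitem[WZ24]{WZ24} Q.~Wang and Z.~Zhang. Fast quantum algorithms for trace distance estimation. \emph{IEEE Transactions on Information Theory} 70, 2024.

\bibitem[WZ25]{WZ25} Q.~Wang and Z.~Zhang. Quantum lower bounds by sample-to-query lifting. \emph{SIAM Journal on Computing}, 2025. arXiv:2308.01794.

\bibitem[WZL24]{WZL24} X.~Wang, S.~Zhang, and T.~Li. A quantum algorithm framework for discrete probability distributions with applications to R\'enyi entropy estimation. \emph{IEEE Transactions on Information Theory} 70, 2024.

\bibitem[Zal99]{Zal99} C.~Zalka. Grover's quantum searching algorithm is optimal. \emph{Physical Review A} 60, 1999.

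\bibitem[Zha19]{Zha19} M.~Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In \emph{CRYPTO}, 2019.

\end{thebibliography}
\end{document}
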